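# Structure-Agnostic Minimax Risk for the Partial Linear Model under Weak Identification and Small Outcome Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure-agnostic minimax risk for the coefficient of a partial linear model is known as a function of the approximation and stochastic errors of two black-box learners, provided the noise levels are treated as constants. We determine it, up to universal constants, as a function of three further quantities: a lower bound $\sigma^2$ on the average variance of the treatment noise, a bound $b\in[3\sigma,6]$ on that noise, and a bound $\tau\in[0,6]$ on the outcome noise. We assume that all these quantities are known and that the stochastic errors are at least $\sqrt{\log n/n}$. When $0<\tau<1$, we also assume that the treatment noise has mean zero given the covariate and the outcome noise. Weak identification breaks the symmetry between the two learners, and its cost depends on $b$ as well as $\sigma$. For noiseless outcomes and fixed $\sigma,b$, the stochastic errors enter through the product of their squares, as in the lower bound of Gu (2025), which is loose at constant noise.

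**Keywords:** Double machine learning; Minimax optimality; Partial linear model; Structure-agnostic estimation; Weak identification

## 1. Introduction

Consider $2n$ independent copies of $Z=(X,T,Y)$ satisfying

$$\begin{aligned} Y&=\beta_0T+\mu_0(X)+\varepsilon_Y, &\quad \mathbb E[\varepsilon_Y\mid X,T]&=0,\\ T&=\pi_0(X)+\varepsilon_T, &\quad \mathbb E[\varepsilon_T\mid X]&=0.\end{aligned}\tag{1}$$

The target is $\beta_0$. For each $q\in\{\mu,\pi\}$ we are given a function class $\mathcal G_q$, the black-box learner. It approximates $q_0$ in $L_2$ to within $a_q=\delta_q^{\rm appr}$, and its local Rademacher complexity has critical radius at most $s_q=\delta_q^{\rm stoc}$. Beyond boundedness, nothing is assumed about its structure.

Gu (2025, Theorem 1) showed that the worst-case minimax error lies between

$$n^{-1/2}+(a_\mu+s_\mu^2)(a_\pi+s_\pi^2)\qquad\text{and}\qquad n^{-1/2}+(a_\mu+s_\mu)(a_\pi+s_\pi).\tag{2}$$

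The second expression is the rate of double machine learning (Chernozhukov et al., 2018). Gu (2026) and Hu and Simchi-Levi (2026) closed the gap, obtaining

$$n^{-1/2}+a_\mu a_\pi+\min\{a_\mu s_\pi+s_\mu^2,\ a_\pi s_\mu+s_\pi^2\}.\tag{3}$$

These results absorb the sizes of both noises into constants. They do not give the rate when the covariates nearly determine the treatment, or when the covariates and the treatment nearly determine the outcome.

**Question 1** *How does the structure-agnostic minimax risk depend on the two noise levels?*

Suppose that $\mathbb E\varepsilon_T^2\ge\sigma^2$, $|\varepsilon_T|\le b$ and $|\varepsilon_Y|\le\tau$. Define the effective outcome noise and two remainders by

$$\begin{gathered}\bar\tau=1\wedge\Big(\tau+\frac{b\,a_\mu}{\sigma}+\frac{b^2s_\mu^2}{\sigma^2}\Big),\\ \Psi_\mu=a_\mu\big\{\sigma\wedge(a_\pi+\sqrt b\,s_\pi)\big\}+b\,s_\mu^2,\qquad \Psi_\pi=a_\pi\big(a_\mu+\sqrt{\bar\tau}\,s_\mu\big)+\bar\tau s_\pi^2 .\end{gathered}\tag{4}$$

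Theorem 1 shows that the minimax root mean squared error has order

$$\mathsf r=1\wedge\Big\{\frac{\bar\tau}{\sigma\sqrt n}+\frac{\Psi_\mu\wedge\Psi_\pi}{\sigma^2}\Big\}.\tag{5}$$

It requires $3\sigma\le b\le6$, $\tau\le6$ and $s_\mu,s_\pi\ge\sqrt{\log n/n}$. For $0<\tau<1$ it also requires $\mathbb E[\varepsilon_T\mid X,\varepsilon_Y]=0$.

### 1.1. Previous results

**Total errors.** Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) proved the optimality of first-order debiasing when only the total errors of the nuisance estimates are known. Jin et al. (2025) showed that the shape of the treatment noise matters in that formulation. These works do not separate $a_q$ from $s_q$.

**Separate errors.** Gu et al. (2026) obtained the sharp rate $n^{-1/2}+a_\mu+s_\mu^2$ when $\pi_0$ cannot be learned. Gu (2026) obtained the sharp rate for a common learner and an upper bound for two learners. Hu and Simchi-Levi (2026) matched the latter with four mixture experiments, which gives (3) for vanishing budgets. They list weakly identified treatment mechanisms among the remaining problems.

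**Ideas used here.** We follow Gu (2026) in using two estimators, each balancing one learner. The first edits regression weights subject to adversarial moment constraints. The second matches moments across samples, as in Gu (2026) and Wang and Shah (2024). Testing a candidate coefficient through transformed residuals is classical (Robins et al., 1992; Rosenbaum, 2002), as is the loss of Huber (1964). Our lower bound uses the four configurations of Hu and Simchi-Levi (2026), the $L_\infty$ ball of Gu (2025), and soft covering (Wyner, 1975; Han and Verdú, 1993).

The new steps are to fit the learners at the scale of the noise, to localize the constraints by the norm of the joint regression function, and to calibrate clipped residuals. The lower bound needs a new experiment, in which the outcome noise can be absorbed into $\mu_0$.

### 1.2. Gap and significance

Under the assumptions above, (5) has the following consequences.

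(a) **Constant noise.** For fixed $\sigma,b$ and $\tau\ge1$, the rate is (3).

(b) **Weak identification is asymmetric.** For $\tau\ge1$ and $b\asymp\sigma$, the nuisance term is of order

$$\min\Big\{\frac{a_\mu}{\sigma}\Big[1\wedge\Big(\frac{a_\pi}{\sigma}+\frac{s_\pi}{\sqrt\sigma}\Big)\Big]+\frac{s_\mu^2}{\sigma},\ \ \frac{a_\pi(a_\mu+s_\mu)+s_\pi^2}{\sigma^2}\Big\}.$$

The terms $s_\mu^2$, $a_\mu s_\pi$ and $s_\pi^2$ are inflated by $\sigma^{-1}$, $\sigma^{-3/2}$ and $\sigma^{-2}$, respectively.

(c) **The residual variance does not determine the risk.** Let $\tau\ge1$, $a_\mu=a_\pi=0$ and $s_\mu=s_\pi=s$. If $b\asymp1$, uniform consistency is possible exactly when $\sigma\gg s$. If $b\asymp\sigma$, it is possible exactly when $\sigma\gg n^{-1/2}+s^2$.

(d) **Small outcome noise gives a fourth-order remainder.** For fixed $\sigma,b$ and $\tau\le a_\mu+s_\mu^2$,

$$\mathsf r\asymp(a_\mu+s_\mu^2)\,(n^{-1/2}+a_\pi+s_\pi^2).$$

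Thus the product in the lower bound of (2) is attained. With $a_\mu=a_\pi=0$, a common $s$ and any $\tau$, the rate is $(\tau+s^2)(n^{-1/2}+s^2)$.

(e) **Limitations.** Our estimators use the budgets and noise bounds, and we make no computational claim. For $0<\tau<1$, we do not determine the risk without the additional mean-zero condition.

## 2. A formal statement

Let $X$ be uniform on $[0,1]^d$, and let $\mathcal T$ be the set of measurable functions of $X$ bounded by 3. For independent Rademacher signs $\xi_i$ and $\partial\mathcal G=\mathcal G-\mathcal G$, put

$$\mathsf R_n(\delta;\partial\mathcal G)=\mathbb E\sup_{f\in\partial\mathcal G,\ \|f\|_2\le\delta}\frac1n\sum_{i=1}^n\xi_if(X_i).$$

As in Gu (2025), $\mathcal H_n(a,s)$ consists of the classes $\mathcal F\subseteq\mathcal T$ for which some $\mathcal G\subseteq\mathcal T$ satisfies

$$\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|f-g\|_2\le a,\qquad \mathsf R_n(\delta;\partial\mathcal G)\le\delta s\quad\text{for all }\delta\ge s.$$

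Let $\mathcal P_{\sigma,b,\tau}(\mathcal F_\pi,\mathcal F_\mu)$ contain the laws (1) with $\pi_0\in\mathcal F_\pi$, $\mu_0\in\mathcal F_\mu$, $|\beta_0|\le3$,

$$\mathbb E\varepsilon_T^2\ge\sigma^2,\qquad|\varepsilon_T|\le b,\qquad|\varepsilon_Y|\le\tau,$$

and

$$\mathbb E[\varepsilon_T\mid X,\varepsilon_Y]=0\quad\text{if }\tau<1.\tag{6}$$

Condition (6) is no restriction when $\tau=0$ or $\tau\ge1$. It holds whenever $\varepsilon_Y$ and $T$ are independent given $X$, as they are under unconfoundedness with a constant unit-level effect. For $(\sigma^2,b,\tau)=(1/3,6,6)$, our family contains those of Gu (2025) and Hu and Simchi-Levi (2026).

Define

$$\mathfrak m=\sup_{\substack{\mathcal F_q\in\mathcal H_n(a_q,s_q)\\ q\in\{\pi,\mu\}}}\ \inf_{\hat\theta}\ \sup_{\mathbb P\in\mathcal P_{\sigma,b,\tau}(\mathcal F_\pi,\mathcal F_\mu)}\mathbb E_{\mathbb P^{2n}}|\hat\theta-\beta_0|^2 .$$

The estimator may use the learners, the budgets and $(\sigma,b,\tau)$.

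**Theorem 1** *Let $n\ge2$, $a_\mu,a_\pi\in[0,3]$, $s_\mu,s_\pi\in[\sqrt{\log n/n},3]$, $0<3\sigma\le b\le6$ and $0\le\tau\le6$. For the family above, which includes condition (6), and for $\mathsf r$ in (5),*

$$C^{-1}\mathsf r^2\le\mathfrak m\le C\,\mathsf r^2,$$

*where $C$ is universal.*

Gu et al. (2026) and Gu (2026) build the same floor on $s_q$ into their definition of stochastic error.

All constants below, including those in $\lesssim$, are universal. Write

$$r_0=\frac{\bar\tau}{\sigma\sqrt n},\qquad \rho=\frac{\sigma^2}{b^2}.$$

Since $\bar\tau\ge1\wedge9s_\mu^2\ge1/n$ and $\sigma\le2$, we have $r_0\ge n^{-3/2}/2$. Section 3 proves an upper bound $\mathsf r^+$, Section 4 proves a lower bound $\mathsf r^-$, and Section 5 shows that both have order $\mathsf r$.

## 3. The upper bound

Put

$$\Psi_\mu^+=\Psi_\mu+b\,a_\mu s_\mu,\qquad\Psi_\pi^+=\Psi_\pi+\bar\tau a_\pi s_\pi,\qquad \mathsf r^+=1\wedge\{r_0+(\Psi_\mu^+\wedge\Psi_\pi^+)/\sigma^2\}.$$

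We prove $\sqrt{\mathfrak m}\lesssim\mathsf r^+$ by giving one estimator for each remainder.

By monotonicity of $\mathfrak m$ and continuity of $\mathsf r^+$, assume $a_\mu,a_\pi>0$. Replace each learner by a countable $L_2$-dense subset. This preserves the budgets and allows measurable choices below. Fix $g_q\in\mathcal G_q$ with $\|g_q-q_0\|_2\le2a_q$.

If $\rho<60\log n/n$, then $s_q^2>\rho/60$ and $\bar\tau\ge1/60$, so $\Psi_\mu\wedge\Psi_\pi\gtrsim\sigma^2$. In that case, or if $r_0>1$, the estimator 0 suffices. Hence assume

$$\rho\ge60\log n/n,\qquad r_0\le1.\tag{7}$$

Every estimator is projected onto $[-3,3]$, so events of probability $O(n^{-8})$ can be ignored.

Take three disjoint folds of size $m=\lfloor2n/3\rfloor\in[n/2,n]$. On fold $k$, write $P_{(k)}$, $\langle\cdot,\cdot\rangle_{(k)}$ and $\|\cdot\|_{(k)}$ for the empirical mean, inner product and norm. Set

$$v=\mathbb E\varepsilon_T^2,\qquad e_\mu=a_\mu+\sqrt{\bar\tau}\,s_\mu,\qquad e_\pi=a_\pi+\sqrt b\,s_\pi .$$

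Note that $|\theta T+g(X)|\le30$ for $|\theta|\le3$ and $g\in\mathcal T$.

We use symmetrization, contraction and two standard concentration bounds (Boucheron et al., 2013). For a countable class with $|f|\le H$ and $\|f\|_2\le\delta$, the Talagrand–Bousquet inequality gives, with probability at least $1-e^{-x}$,

$$\sup_f|(P_{(k)}-\mathbb E)f|\lesssim\mathbb E\sup_f|(P_{(k)}-\mathbb E)f|+\delta\sqrt{x/m}+Hx/m.$$

For a fixed $|f|\le H$ and $s\ge\sqrt{\log n/n}$, Bernstein's inequality gives, with probability at least $1-n^{-10}$,

$$|(P_{(k)}-\mathbb E)f|\lesssim s\|f\|_2+Hs^2,\qquad\|f\|_{(k)}\lesssim\|f\|_2+Hs.\tag{8}$$

### 3.1. Fitting at the scale of the noise

The first lemma is a standard localization argument (Bartlett et al., 2005), arranged so that its constants do not depend on $\sigma$.

**Lemma 2** *Fix $q\in\{\mu,\pi\}$, a fold $k$ and a function $h(Z)$ with $|h|\le30$. Suppose that $\varphi(Z,\cdot)$ is $L$-Lipschitz on $[-60,60]$ and vanishes at 0. With probability at least $1-n^{-10}$, every $F=h-\theta T-g$ with $|\theta|\le3$ and $g\in\mathcal G_q$ satisfies*

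$$|(P_{(k)}-\mathbb E)\varphi(Z,F)|\lesssim Ls_q(\|F\|_2\vee s_q).$$

*In particular, taking $\varphi(Z,x)=x^2$ gives $\|F\|_{(k)}\vee s_q\asymp\|F\|_2\vee s_q$.*

*Proof.* Write $s=s_q$, and fix $\theta$ and $\delta\ge s$. Any two of the functions $F$ with $\|F\|_2\le\delta$ differ by an element of $\partial\mathcal G_q$ of norm at most $2\delta$. Centering at one of them bounds their expected absolute Rademacher supremum by

$$\delta/\sqrt m+(n/m)\,\mathsf R_n(2\delta;\partial\mathcal G_q)\lesssim\delta s.$$

Here we used that unnormalized Rademacher averages increase with the sample size.

Symmetrization and contraction bound the expected supremum of the deviations by $CL\delta s$. Apply Talagrand–Bousquet with $x=C\log n\lesssim ms^2$, and take a union bound over dyadic $\delta\in[s,120]$ and $\theta\in n^{-1}\mathbb Z\cap[-3,3]$. Rounding a general $\theta$ changes $F$ by at most $9/n\lesssim s^2$. ∎

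Let $\psi_L(x)=(-L)\vee(x\wedge L)$, and let $\ell_L(x)=\int_0^x\psi_L$ be the Huber loss. We consider two regressions of a response $V$, with regression function $h$, over a class $\mathcal K$:

- For $q=\mu$, take $V=Y$, $h=\beta_0T+\mu_0$, $\mathcal K=\{\theta T+g:|\theta|\le3,\ g\in\mathcal G_\mu\}$ and $k^*=\beta_0T+g_\mu$.
- For $q=\pi$, take $V=T$, $h=\pi_0$, $\mathcal K=\mathcal G_\pi$ and $k^*=g_\pi$.

Call $k\in\mathcal K$ an *$L$-fit* if its loss $P_{(1)}\ell_L(V-k)$ is within $C_1(a_q^2+Ls_q^2)$ of the infimum over $\mathcal K$.

**Lemma 3** *There are universal $C_1,C_2$ such that, if $0<L\le200$ and $|V-h|\le L/2$, the following holds with probability at least $1-n^{-10}$. Every $k\in\mathcal K$ whose loss exceeds that of $k^*$ by at most $Ls_q^2$ is an $L$-fit. Every $L$-fit satisfies*

$$\mathbb E\big[(k-h)^2\wedge(L/2)^2\big]\le C_2(a_q^2+Ls_q^2).\tag{9}$$

*Proof.* Put $\varepsilon=V-h$ and $F=h-k$, so that $\mathbb E[\varepsilon F]=0$. Let $\mathcal E(k)$ and $\hat{\mathcal E}(k)$ be the population and empirical means of $\ell_L(\varepsilon+F)-\ell_L(\varepsilon)$. Since $|\varepsilon|\le L/2$,

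$$\tfrac12|F|\big(|F|\wedge\tfrac L2\big)\le\ell_L(\varepsilon+F)-\ell_L(\varepsilon)-\varepsilon F\le\tfrac12F^2 .$$

Hence $2\mathcal E(k)$ dominates the left side of (9), and $\mathcal E(k^*)\le2a_q^2$. Because $|F|\le60$, we also have $\mathcal E(k)\ge L\|F\|_2^2/400$. Lemma 2 and Young's inequality therefore give

$$|\hat{\mathcal E}(k)-\mathcal E(k)|\le\tfrac12\mathcal E(k)+C_0Ls_q^2\quad\text{for all }k\in\mathcal K.$$

Thus $\hat{\mathcal E}(k^*)\le3a_q^2+C_0Ls_q^2$ and $\inf\hat{\mathcal E}\ge-C_0Ls_q^2$. The first claim follows with $C_1=2C_0+3$. The second follows from $\mathcal E(k)\le2\hat{\mathcal E}(k)+2C_0Ls_q^2$. ∎

For $L=200$ the truncation is inactive, and (9) gives $\|k-h\|_2\lesssim a_q+s_q$. From now on, population norms and means of fitted functions are taken conditionally on fold 1.

### 3.2. Balancing the outcome learner

**Proposition 4** *Some estimator has root mean squared error $\lesssim r_0+\Psi_\mu^+/\sigma^2$.*

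*Proof.* Let $\hat h=\hat\beta T+\hat\mu$ be a $200$-fit of $Y$, and let $\hat\pi$ be a $2b$-fit of $T$. On fold 2 put $w^0=\psi_b(T-\hat\pi(X))$. Since $|w^0-\varepsilon_T|\le|\hat\pi-\pi_0|\wedge2b$, (8) and (9) give

$$\|w^0-\varepsilon_T\|_{(2)}\lesssim e_\pi .$$

Choose $(w,\kappa)\in\mathbb R^m\times[\sigma^2,36]$ to minimize $\|w-w^0\|_{(2)}$ subject to $\|w\|_{(2)}^2\le2\kappa$ and

$$\big|\langle w,\theta T+g-\hat h\rangle_{(2)}-\kappa(\theta-\hat\beta)\big|\le C_3\,b\,s_\mu\big(\|\theta T+g-\hat h\|_{(2)}\vee s_\mu\big)\tag{10}$$

for all $|\theta|\le3$ and $g\in\mathcal G_\mu$. If this is infeasible, take $(0,\sigma^2)$. Define

$$\hat\theta=\hat\beta+\kappa^{-1}\langle w,Y-\hat h\rangle_{(2)}.$$

The pair $(\varepsilon_T,v)$ is feasible with probability $1-O(n^{-10})$. Indeed, $\mathbb E[\varepsilon_T(\theta T+g-\hat h)]=v(\theta-\hat\beta)$, so Lemma 2 with $\varphi(Z,x)=\varepsilon_Tx$ gives (10) for large $C_3$. The norm constraint fails with probability at most $e^{-m\rho/3}\le n^{-10}$, by Chernoff's bound and (7). Feasibility of this pair implies $\|w-\varepsilon_T\|_{(2)}\lesssim e_\pi$.

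With $f=\mu_0-g_\mu$ and $k^*=\beta_0T+g_\mu$,

$$\kappa(\hat\theta-\beta_0)=\big\{\langle w,k^*-\hat h\rangle_{(2)}-\kappa(\beta_0-\hat\beta)\big\}+\langle w,\varepsilon_Y\rangle_{(2)}+\langle w,f\rangle_{(2)}.$$

The first term is $\lesssim bs_\mu(a_\mu+s_\mu)$ in absolute value, by (10) and Lemmas 2 and 3. The pair $(w,\kappa)$ does not use the outcomes in fold 2, so the second term has conditional second moment at most $2\kappa\tau^2/m$, where $\tau\le6\bar\tau$. The third term satisfies both

$$|\langle w,f\rangle_{(2)}|\le\sqrt{2\kappa}\,\|f\|_{(2)}\qquad\text{and}\qquad|\langle w,f\rangle_{(2)}|\lesssim e_\pi\|f\|_{(2)}+|\langle\varepsilon_T,f\rangle_{(2)}|.$$

Finally, $\mathbb E\|f\|_{(2)}^2\le4a_\mu^2$ and $\mathbb E\langle\varepsilon_T,f\rangle_{(2)}^2\le4b^2a_\mu^2/m\lesssim a_\mu^2e_\pi^2$. Dividing by $\kappa\ge\sigma^2$ proves the claim. ∎

This argument needs accuracy only of the joint fit $\hat h$. Its components $\hat\beta$ and $\hat\mu$ may both be inconsistent.

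### 3.3. Balancing the treatment learner

**Proposition 5** *Some estimator has root mean squared error $\lesssim r_0+\Psi_\pi^+/\sigma^2$.*

*Proof.* Put $K=200\vee100C_2$ and $L=200\wedge K\bar\tau$, so that $\tau\le L/4$. Let $\hat\pi$ be a $200$-fit of $T$.

Divide $[-3,3]$ into $\lceil6/r_0\rceil=O(n^{3/2})$ equal intervals. For interval $j$, choose $k_j=\theta_jT+g_j$ to minimize $P_{(1)}\ell_L(Y-k)$, up to $Ls_\mu^2$, over $\theta_j$ in that interval and $g_j\in\mathcal G_\mu$. Retain $j$ if $k_j$ is an $L$-fit. By Lemma 3, the interval $j_0$ containing $\beta_0$ is retained. Define

$$V_j=\psi_L(Y-k_j),\quad\Gamma_j=\mathbb E[\varepsilon_TV_j],\quad\zeta_j(X)=\mathbb E[V_j\mid X],\quad\Delta_j=\beta_0-\theta_j .$$

We can write $Y-k_j=\varepsilon_Y+F_j$ with $F_j=\Delta_j\varepsilon_T+f_j(X)$ for some function $f_j$.

*Step 1: the clipped moments identify $\beta_0$.* We claim that every retained $j$ satisfies

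$$\tfrac12v|\Delta_j|\le|\Gamma_j|\le v|\Delta_j|,\qquad\|\zeta_j\|_2\lesssim e_\mu.\tag{11}$$

The last bound follows from (9), $\mathbb E[\varepsilon_Y\mid X]=0$ and $|V_j-\varepsilon_Y|\le|F_j|\wedge2L$. If $L=200$, clipping never occurs and $\Gamma_j=v\Delta_j$.

Suppose $L<200$. Then $\bar\tau<1$, so (6) applies. Moreover, $a_\mu\le L\sqrt\rho/K$ and $s_\mu^2\le L\rho/K$. By (9),

$$\mathbb E\big[F_j^2\wedge(L/2)^2\big]\le\rho L^2/50.\tag{12}$$

This forces $b|\Delta_j|\le L/4$. Otherwise, let $\varepsilon_T'$ be a conditionally independent copy of $\varepsilon_T$ given $X$, and put $F_j'=\Delta_j\varepsilon_T'+f_j(X)$. Then

$$\frac{L}{4b}|\varepsilon_T-\varepsilon_T'|\le|F_j-F_j'|\wedge\frac L2\le\Big(|F_j|\wedge\frac L2\Big)+\Big(|F_j'|\wedge\frac L2\Big).$$

Taking second moments gives $\rho L^2/8\le4\rho L^2/50$, a contradiction.

By (6), $\mathbb E[\varepsilon_T\psi_L(\varepsilon_Y+f_j)]=0$. Subtracting this from $\Gamma_j$ gives

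$$\Gamma_j=\Delta_j\,\mathbb E[\varepsilon_T^2\chi],$$

where $\chi\in[0,1]$ is the average slope of $\psi_L$ between $\varepsilon_Y+f_j$ and $\varepsilon_Y+F_j$. When $|F_j|\le L/2$, both endpoints lie in $[-L,L]$ and we may take $\chi=1$. By (12), the complementary event has probability at most $\rho/2$. Hence $\mathbb E[\varepsilon_T^2\chi]\ge v-b^2\rho/2\ge v/2$, which proves (11).

*Step 2: calibration.* For each retained $j$, let $z_j\in[-L,L]^m$ minimize $\|z\|_{(3)}$ subject to

$$\big|\langle z,g-\hat\pi\rangle_{(3)}-\langle V_j,g-\hat\pi\rangle_{(2)}\big|\le C_4Ls_\pi\big(\|g-\hat\pi\|_{(3)}\vee s_\pi\big)\quad\text{for all }g\in\mathcal G_\pi .$$

If this is infeasible, take $z_j=0$. The vector $z_j$ uses fold 3 only through its covariates. Set

$$\hat\Gamma_j=\langle T-\hat\pi,V_j-z_j\rangle_{(3)},\qquad\hat\jmath=\operatorname*{argmin}_{j\text{ retained}}|\hat\Gamma_j|,\qquad\hat\theta=\theta_{\hat\jmath}.$$

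Apply Lemma 2 with multiplier $V_j$ on fold 2 and with multiplier $\zeta_j$ on fold 3. The two population moments agree. For large $C_4$, the vector of values of $\zeta_j$ is therefore feasible for every retained $j$, with probability $1-O(n^{-8})$. Together with (8) and (11), this gives

$$\|z_j-\zeta_j\|_{(3)}\le2\|\zeta_j\|_{(3)}\lesssim e_\mu,\qquad|\langle z_j-\zeta_j,g_\pi-\hat\pi\rangle_{(3)}|\lesssim Ls_\pi(a_\pi+s_\pi).$$

Put $N_j=\langle\varepsilon_T,V_j-z_j\rangle_{(3)}-\Gamma_j$. Then

$$\hat\Gamma_j-\Gamma_j-N_j=\langle\pi_0-\hat\pi,V_j-\zeta_j\rangle_{(3)}+\langle g_\pi-\hat\pi,\zeta_j-z_j\rangle_{(3)}+\langle\pi_0-g_\pi,\zeta_j-z_j\rangle_{(3)}.$$

The first term on the right is a centered average, which (8) bounds by $CLs_\pi(a_\pi+s_\pi)$. Consequently, for all retained $j$,

$$|\hat\Gamma_j-\Gamma_j-N_j|\le\mathsf B:=C\big\{e_\mu\|\pi_0-g_\pi\|_{(3)}+\bar\tau s_\pi(a_\pi+s_\pi)\big\},\qquad\mathbb E\mathsf B^2\lesssim(\Psi_\pi^+)^2.\tag{13}$$

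*Step 3: selection.* Condition on folds 1 and 2. For independent centered variables $U_i$,

$$\mathbb E\Big(\sum U_i\Big)^4\le3\Big(\sum\mathbb EU_i^2\Big)^2+\sum\mathbb EU_i^4.$$

Apply this to $\langle\varepsilon_T,V_j\rangle_{(3)}-\Gamma_j$. Apply it also to $\langle\varepsilon_T,z_j\rangle_{(3)}$ given the covariates, and then average over them. Since $b^2\le mv$ by (7),

$$\mathbb EN_j^4\lesssim L^4\big(v^2/m^2+b^2v/m^3\big)\lesssim v^4r_0^4.\tag{14}$$

The inequality $|\hat\Gamma_{\hat\jmath}|\le|\hat\Gamma_{j_0}|$, together with (11) and (13), gives $\frac12v|\Delta_{\hat\jmath}|\le vr_0+2\mathsf B+|N_{j_0}|+|N_{\hat\jmath}|$. Hence

$$\frac{|\Delta_{\hat\jmath}|}{4}\le r_0+\frac{2\mathsf B+|N_{j_0}|}{v}+\max_j\Big(\frac{|N_j|}{v}-\frac{|\Delta_j|}{4}\Big)_+ .$$

By (14), the maximum has second moment at most $C\sum_j\min\{r_0^2,r_0^4/\Delta_j^2\}$. This is $O(r_0^2)$, because any interval of length $r_0$ contains boundedly many $\theta_j$. Since $v\ge\sigma^2$, the proposition follows. ∎

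## 4. The lower bound

Define

$$\omega=\max\{9\rho,\ 1\wedge a_\mu^2,\ 1\wedge s_\mu^2\}\le1,\qquad b_0=3\sigma/\sqrt\omega\le b,$$

and the normalized budgets

$$x_\mu=\frac{a_\mu}{\bar\tau\sqrt\omega},\qquad y_\mu=\frac{s_\mu}{\sqrt{\bar\tau\omega}},\qquad x_\pi=\frac{a_\pi}{b_0\sqrt\omega},\qquad y_\pi=\frac{s_\pi}{\sqrt{b_0\omega}}.$$

Call $(A,B)\in[0,1]^2$ *admissible* if

$$(A\le x_\mu\ \text{ or }\ A\vee B\le y_\mu)\quad\text{and}\quad(B\le x_\pi\ \text{ or }\ A\vee B\le y_\pi).$$

Let $\mathsf p$ be the largest product $AB$ over admissible pairs.

**Proposition 6** *We have $\sqrt{\mathfrak m}\gtrsim\mathsf r^-:=1\wedge(r_0+\bar\tau\mathsf p/b_0)$.*

### 4.1. A confounder carrying little information

Let $f(y)=\frac52(1-|y|)_+^4$. Let $Q$ be the law of an independent pair $(T',Y')$, where $T'$ is a uniform sign and $Y'$ has density $f$. Write $I$ for mutual information and $H$ for entropy.

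**Lemma 7** *Let $A,B\in(0,1]$, $(T',Y')\sim Q$ and $R=Y'-AB\,T'$. There is a jointly distributed, finitely valued $W\in[-1,1]$ such that $T'$ and $R$ are independent given $W$, $\mathbb E[T'\mid W]=W$, and*

$$\mathbb EW^2\lesssim B^2,\qquad\mathbb E\big(\mathbb E[R\mid W]^2\big)\lesssim A^2,\qquad I(W;T',Y')\lesssim A^2+B^2 .$$

*Proof.* Put $f_\pm(r)=f(r\pm AB)$. The density of $R$ is $(f_++f_-)/2$, and $\eta:=\mathbb E[T'\mid R]$ equals $(f_+-f_-)/(f_++f_-)$ evaluated at $R$. Since $f^{1/4}$ is Lipschitz and compactly supported,

$$\mathbb E\eta^4=\frac12\int\frac{(f_+-f_-)^4}{(f_++f_-)^3}\le128\int\big(f_+^{1/4}-f_-^{1/4}\big)^4\lesssim(AB)^4.$$

Let $J=1\vee\lceil|\eta|/B\rceil$ and $D=1\wedge BJ$, so that $B\vee|\eta|\le D\le B+|\eta|$. Given $R$, draw $W\in\{-D,D\}$ with mean $\eta$. Given $(R,W)$, draw a sign $T'$ with mean $W$. This reproduces the law of $(T',R)$, gives the conditional independence, and yields $\mathbb EW^2\lesssim B^2$.

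For $k\ge2$, Markov's inequality gives $p_k:=\mathbb P(J=k)\lesssim A^4/(k-1)^4$. Using $p_k\log(1/p_k)\le\sqrt{p_k}$ and $p_1\log(1/p_1)\le1-p_1$, we get $H(J)\lesssim A^2$. A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a uniform sign. Therefore

$$I(W;R)\le H(J)+\mathbb E(\eta/D)^2\lesssim A^2,\qquad I(W;T')\le\mathbb EW^2\lesssim B^2 .$$

Conditional independence gives $I(W;T',Y')=I(W;T',R)\le I(W;R)+I(W;T')$. Finally, $\mathbb ER=0$ and $|R|\le2$, so Pinsker's inequality gives $\mathbb E(\mathbb E[R\mid W]^2)\le8I(W;R)$. ∎

### 4.2. Proof of Proposition 6

We use Le Cam's bound. If two mixtures of sample laws have coefficients $0$ and $\beta$, and their total variation distance is at most $3/4$, then the minimax mean squared error is at least $\beta^2/32$.

Fix $S\subseteq[0,1]^d$ of measure $\omega$, and put $\tau_0=\bar\tau/108$. In every experiment, $T=Y=0$ off $S$, and on $S$

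$$T=(b_0/2)\,T',\qquad Y=\tau_0Y'.$$

Under $\mathbb P_0$, the pair $(T',Y')$ has law $Q$ at every $X\in S$. Its coefficient and both nuisances are zero. Steps 1–3 assume $\tau\ge\bar\tau/3$, and Step 4 removes this assumption.

*Step 1: the parametric term.* Add $\gamma T'$ to $Y'$. The nuisances remain zero and the coefficient becomes $2\tau_0\gamma/b_0$. Since $\sqrt f$ is Lipschitz and compactly supported, the squared Hellinger distance from $\mathbb P_0$ is $O(\omega\gamma^2)$. Take $\gamma=c\min\{(n\omega)^{-1/2},b_0/\bar\tau\}$ with $c$ small. Le Cam's bound gives $\sqrt{\mathfrak m}\gtrsim1\wedge r_0$.

As $r_0\ge n^{-3/2}/2$, this proves the proposition for bounded $n$. Assume from now on that $n$ exceeds a large universal constant.

*Step 2: hiding the confounder.* Fix an admissible pair with $AB>0$. Decreasing $A$ preserves admissibility, so we may assume $\bar\tau AB/b_0\le1$. Put $t=A\vee B$, and apply Lemma 7 to $(cA,cB)$ for a small universal $c$.

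Choose functions $W_1,\dots,W_M$ on $S$ that are independent copies of $W$ under the uniform law on $S$. Under $\mathbb P_j$, draw $(T',Y')$ from its conditional law given $W=W_j(X)$. The parameters are

$$\beta=\frac{2\tau_0c^2AB}{b_0},\qquad\pi_j=\frac{b_0}2W_j\mathbf 1_S,\qquad\mu_j=\tau_0\,\mathbb E[R\mid W=W_j]\,\mathbf 1_S .$$

The residual $Y-\beta T=\tau_0R\,\mathbf 1_S$ is independent of $T$ given $X$, so (1) and (6) hold. Also $|\beta|\le3$, $|\varepsilon_T|\le b_0\le b$ and $|\varepsilon_Y|\le4\tau_0\le\tau$. For small $c$,

$$\mathbb E\varepsilon_T^2=\tfrac94\sigma^2(1-\mathbb EW^2)\ge\sigma^2.$$

Let $\mathcal L_j=d\mathbb P_j^{2n}/d\mathbb P_0^{2n}$. Under $\mathbb P_0$, given $(\mathbf 1_S(X_i),T_i,Y_i)_{i\le2n}$, these ratios are i.i.d. with mean one. Truncating them at $e^x$ gives

$$\mathbb E_0\Big|\frac1M\sum_j\mathcal L_j-1\Big|\le\sqrt{e^x/M}+2\,\mathbb P_1^{2n}(\log\mathcal L_1>x).$$

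We have $\mathbb E_1\log\mathcal L_1=2n\omega I(W;T',Y')$ and $\mathbb E_1(\log\mathcal L_1)_-\le1$. Take $x=4\{2n\omega I(W;T',Y')+1\}$ and $M=\lceil4e^x\rceil$. By Markov's inequality, the right side of the display is at most 1. The mixture is therefore within total variation $1/2$ of $\mathbb P_0^{2n}$, and

$$\log(2M)\lesssim c^2n\omega t^2+1 .$$

*Step 3: the budgets.* Let $\mathcal F_\pi=\{0,\pi_1,\dots,\pi_M\}$. Its members satisfy $\|\pi_j\|_2\lesssim cb_0\sqrt\omega B$ and $\|\pi_j\|_\infty\le b_0$. If $B\le x_\pi$, the learner $\{0\}$ meets the budgets for small $c$.

Otherwise $t\le y_\pi$, and we use $\mathcal F_\pi$ itself as the learner. Bernstein's maximal inequality gives, at every radius $\delta$,

$$\mathsf R_n(\delta;\partial\mathcal F_\pi)\lesssim\max_j\|\pi_j\|_2\sqrt{\frac{\log(2M)}n}+\frac{b_0\log(2M)}n\lesssim b_0\Big(c^2\omega t^2+\frac1n\Big).$$

Here $b_0\omega t^2\le s_\pi^2$ and $1/n\le s_\pi^2/\log n$. For small $c$ and large $n$ the complexity is at most $s_\pi^2$, so $\mathcal F_\pi\in\mathcal H_n(a_\pi,s_\pi)$.

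The same argument applies to $\mathcal F_\mu=\{0,\mu_1,\dots,\mu_M\}$, with $(\bar\tau,A)$ in place of $(b_0,B)$. Le Cam's bound now gives $\sqrt{\mathfrak m}\gtrsim1\wedge(\bar\tau\mathsf p/b_0)$.

*Step 4: absorbing the noise into the nuisance.* Suppose $\tau<\bar\tau/3$. Then $\bar\tau\le3a_\mu/\sqrt\rho$ or $\bar\tau\le3s_\mu^2/\rho$. Let

$$\mathcal B=\{g:|g|\le2\tau_0\mathbf 1_S\}.$$

Its $L_2$ radius is $2\tau_0\sqrt\omega$, and $\mathsf R_n(\delta;\partial\mathcal B)\le4\tau_0\omega$. If $\omega=9\rho$, the radius is at most $a_\mu$ or the complexity is at most $s_\mu^2$. If $\omega>9\rho$, the same conclusion follows from $\omega\le a_\mu^2\vee s_\mu^2$. Hence $\mathcal B\in\mathcal H_n(a_\mu,s_\mu)$.

In each law of Steps 1 and 2, the residual $Y-\beta T$ is independent of $T$ given $X$ and bounded by $2\tau_0\mathbf 1_S$. It can therefore be generated as $G(X,U)$, where $U$ is uniform and independent of $(X,T)$. Partition the cube into $N$ cells of equal measure, and replace $U$ by a constant $U_k$ on cell $k$.

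For fixed $(U_k)$, the resulting law has $\varepsilon_Y=0$, outcome nuisance in $\mathcal B$, and the same coefficient and treatment distribution as before. Averaging over independent uniform $U_k$ reproduces the original sample law unless two covariates share a cell. That event has probability at most $(2n)^2/N$. For large $N$, both testing bounds therefore hold with $\mathcal F_\mu=\mathcal B$. ∎

## 5. Matching the two bounds

Clearly $\mathsf r\le\mathsf r^+$. It remains to show that $\mathsf r^-\le\mathsf r$ and $\mathsf r^+\lesssim\mathsf r^-$. Put $\lambda=\bar\tau b_0\omega=9\sigma^2\bar\tau/b_0$.

Every admissible pair satisfies

$$AB\le x_\mu\{1\wedge(x_\pi+y_\pi)\}+y_\mu^2\qquad\text{and}\qquad AB\le x_\pi(x_\mu+y_\mu)+y_\pi^2 .$$

Multiplying by $\lambda$ gives $\lambda\mathsf p\le3(\Psi_\mu\wedge\Psi_\pi)$, so $\mathsf r^-\le\mathsf r$.

For the other comparison, set

$$\phi_\mu=x_\mu\big[\{1\wedge(x_\pi+y_\pi)\}+y_\mu\big]+y_\mu^2,\qquad\phi_\pi=x_\pi(x_\mu+y_\mu+y_\pi)+y_\pi^2 .$$

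Substitution shows that $\Psi_\pi^+\le3\lambda\phi_\pi$, and that $\Psi_\mu^+\le\lambda\phi_\mu$ when $b_0=b$. The definitions also give three facts:

- We always have $x_\mu\vee y_\mu\le3$.
- If $\bar\tau<1$, then $x_\mu\vee y_\mu\le1/3$.
- If $b_0<b$, then $\bar\tau=1$ and $x_\mu\vee y_\mu\ge1$.

**Case 1: $x_\mu\vee y_\mu\ge1$.** Here $\bar\tau=1$. If also $x_\pi\vee y_\pi\ge1$, then $\mathsf p=1$ and $\mathsf r^-\ge1/6$. Otherwise $(1,x_\pi)$ and $(y_\pi,y_\pi)$ are admissible, so $\phi_\pi\le7x_\pi+y_\pi^2\le8\mathsf p$.

**Case 2: $x_\mu\vee y_\mu<1\le x_\pi\vee y_\pi$.** Here $b_0=b$. The pairs $(x_\mu,1)$ and $(y_\mu,y_\mu)$ are admissible, so $\phi_\mu\le2x_\mu+y_\mu^2\le3\mathsf p$.

**Case 3: all four normalized budgets are below 1.** Again $b_0=b$, and the following pairs are admissible:

$$(x_\mu,x_\pi),\qquad(y_\mu\wedge y_\pi,\ y_\mu\wedge y_\pi),\qquad(y_\mu,\ x_\pi\wedge y_\mu),\qquad(x_\mu\wedge y_\pi,\ y_\pi).$$

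Dropping the truncation in $\phi_\mu$ only increases it and makes the two expressions symmetric, so assume $y_\mu\le y_\pi$. If $x_\mu\le y_\pi$, then $\phi_\mu\le x_\mu x_\pi+2x_\mu y_\pi+y_\mu^2\le4\mathsf p$. Otherwise $\phi_\pi\le3x_\mu x_\pi+y_\pi^2\le4\mathsf p$.

In every case $\mathsf r^+\lesssim\mathsf r^-$. Together with Propositions 4–6, this proves Theorem 1. ∎
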